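# A sharp gap threshold for automatic grouping with strongly monotone estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smooth-threshold estimating equations recover groups of equal parameters when the dimension and the gaps between groups are fixed and a root-$n$ consistent initial estimate is available. This paper removes these three requirements for equations whose mean is strongly monotone and Lipschitz at the true value, on a ball of radius $\rho$ that contains a known starting point. The estimating function may be nonlinear and discontinuous. It must have bounded covariance, uniformly integrable squared coordinates, and a noise that is Hölder continuous in mean square.

Suppose that $d$ parameters take $o(\log d)$ distinct values separated by $\Delta\le\rho$, that the noise has level $\sigma$ and varies by $o(\sigma)$ over the ball, and that $\log(2\rho/\Delta)\log d=o(n)$. We show that the minimax threshold for grouping consistency is
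$$\Delta=\sigma\{(2\log d)^{1/2}+(2\log s)^{1/2}\}/n^{1/2},\qquad s=\min(d,\lceil\rho^2/\Delta^2\rceil),$$
including the constant. An iterated thresholding attains it in polynomial time with at most two evaluations of the estimating function per observation. For additive noise, the result covers dense parameters with $d\gg n$. Procedures that see only one evaluation per observation need a gap larger by a factor of order $(\log s)^{1/2}$.

**AMS subject classifications:** Primary 62J07; secondary 62C20, 62F12.

**Keywords and phrases:** Automatic grouping, estimating equations, minimax threshold, oracle property, smooth-thresholding.

## 1. Introduction

A model with many parameters often needs only a few different parameter values. In a regression, predictors that share a coefficient can be replaced by their sum, and predictors with a zero coefficient can be deleted. Knowledge of these groups reduces a $d$-dimensional problem to a $K$-dimensional one, where $K$ is the number of distinct values. The groups have to be learned from the data, which is possible only if the distinct values are not too close.

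Ueki and Kawasaki [18] treat this problem for general estimating equations. They tie two parameters together when their initial estimates are close, and prove grouping consistency and the oracle limit law [18, Theorems 3.1 and 3.2]. In that result the dimension and the gaps are fixed, and the initial estimate is root-$n$ consistent.

Later theory mostly concerns linear regression, following the grouping pursuit of [16]. The basic method of Ke, Fan and Wu [9] needs a preliminary estimate that orders the coefficients correctly, and gaps that grow with the square root of the group sizes. Stokell, Shah and Tibshirani [17] obtain a separation of optimal order for one categorical predictor. Wang et al. [20] and Behdin et al. [2] recover groups in sparse linear models by mixed integer programming, under conditions that are optimal up to constants in certain designs.

Exact constants are known in Gaussian models. The threshold $(2\log d)^{1/2}+(2\log s)^{1/2}$ for selecting $s$ nonzero normal means out of $d$ is established in [4]. Gao and Zhang [6] derive sharp error exponents for iterative recovery of several discrete structures from a good initializer.

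For general estimating equations of growing dimension, Gauss and Nagler [8] prove selection consistency for sparse parameters. For the lasso and SCAD, their conditions ask the nonzero coordinates to be large compared with the Euclidean estimation error. The jackknife estimates single coordinates at the root-$n$ rate for smooth equations when $d^{3/2}$ is small compared with $n$ [11]. We know of no earlier result that gives the exact threshold for grouping with nonlinear estimating equations.

This paper gives that threshold under a monotonicity condition on the mean of the estimating function and second-moment conditions on its noise (Assumptions 2.1 and 3.1). When $K=o(\log d)$, the noise varies little with the parameter, and a mild growth condition holds, the threshold equals the one for independent normal means (Theorems 3.1 and 3.2). It does not depend on the condition number of the equations, as long as this stays bounded. A poor starting point costs at most a factor of two relative to one that is a single gap away from the truth. For larger $K$ the gap must also be large compared with $\sigma(K/n)^{1/2}$, and this order cannot be lowered.

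These results cannot be obtained by estimating first and grouping afterwards. Under our assumptions alone, a single coordinate cannot be estimated more accurately than $\sigma(d/n)^{1/2}$ in the worst case. We therefore alternate between the two tasks, so that each partial grouping removes some of the noise that obstructs the next.

Several ingredients are borrowed. The shrinkage step is a version, with several centres, of firm thresholding [7], which corresponds to the minimax concave penalty [21]. Balancing the concavity of a penalty against the curvature of the loss is the idea of [12, 21]. We also use the median of means [14], truncation to obtain Gaussian constants from second moments [5], and recursive gradient estimates [15]. The main new step is Theorem 2.1, which gives a contraction down to the exact threshold while the group values are unknown and the groups have arbitrary sizes.

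Section 2 describes the method, Section 3 analyzes it, and Section 4 applies the theory to specific equations. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Grouping by iterated thresholding

Let $X_1,\dots,X_n$ be independent copies of $X$. Let $u(x;\theta)\in\mathbb R^d$ be a measurable estimating function for $\theta\in\mathbb R^d$, and put $U(\theta)=E\{u(X;\theta)\}$. We write $\|\cdot\|$ for the Euclidean norm and $1_G$ for the indicator vector of a set $G$. A starting point $\theta^{(0)}$ is given.

**Assumption 2.1.** *The ball $\mathcal B=\{\theta:\|\theta-\theta^*\|\le\rho\}$ contains $\theta^{(0)}$, and for some $M\ge1$ and all $\theta\in\mathcal B$,*
$$(\theta-\theta^*)^TU(\theta)\ge\|\theta-\theta^*\|^2,\qquad \|U(\theta)\|\le M\|\theta-\theta^*\| .$$

In particular $U(\theta^*)=0$. The constant one in the first inequality fixes the scale of $u$, so that $M$ is a condition number.

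Let $G_1,\dots,G_K$ be the level sets of $\theta^*$ in $\{1,\dots,d\}$, called the true groups. As in [18], every vector is given a zeroth coordinate equal to zero. We say that $\theta^*$ is *$\Delta$-separated* if any two unequal numbers among $\theta^*_0,\theta^*_1,\dots,\theta^*_d$ differ by at least $\Delta$.

The rule of [18] links $j,k\in\{0,\dots,d\}$ when
$$|\hat\theta^{\rm ini}_j-\hat\theta^{\rm ini}_k|^{1+\gamma}\le\lambda. \tag{2.1}$$
Let $R$ be the matrix whose columns are the indicators of the connected components not containing $0$, ordered by their smallest elements. Let $R^*$ be the corresponding matrix for the true groups with nonzero values. We keep the rule (2.1) and construct the vector to which it is applied.

The construction has tuning parameters $\delta\in(0,1)$ and $\Delta\in(0,\rho]$. Define
$$s=\min(d,\lceil\rho^2/\Delta^2\rceil),\qquad \psi=\frac{\sigma}{\sqrt n}\left(\sqrt{2\log d}+\sqrt{2\log s}\right),$$
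where $\sigma$ is the noise level of Assumption 3.1. We use the constants
$$\kappa=\frac{\delta}{4M^2},\qquad \Lambda=\frac1{1-\kappa(1-\delta/4)},\qquad q=1-\frac{\kappa\delta}{16},\qquad \eta=\frac{\kappa\delta}{3200},$$
and the tolerances
$$\epsilon_0=\sigma\sqrt{2\log d/n}+\delta\Delta/4,\qquad \epsilon_1=\sigma\sqrt{2\log s/n}+\delta\Delta/4 .$$
For real $a$, put $\epsilon(j,a)=\epsilon_0$ if $|a-\theta_j^{(0)}|\le\Delta/4$, and $\epsilon(j,a)=\epsilon_1$ otherwise. The smaller tolerance is appropriate away from the starting point because the nonrandom set
$$S=\{j:|\theta^{(0)}_j-\theta^*_j|>\Delta/8\}$$
has at most $64s$ elements.

One round takes a current value $\theta$, an error bound $r>0$, and three estimates $g,g',g''$ of $U(\theta)$. It returns $\theta^+$ in three steps.

*Step 1 (large cells).* Put $h=r^2/(\eta\Delta)^2$. Call a number $c\in\{\theta_1,\dots,\theta_d\}$ eligible if at least $h$ of these $d$ coordinates lie within $\Delta/8$ of it. Choose greedily a maximal set of eligible numbers with mutual distances greater than $\Delta/2$. For each chosen $c$, form the cell $N_c=\{j\ge1:|\theta_j-c|\le\Delta/4\}$. The cells are disjoint. Let $\Pi$ be the orthogonal projection onto the span of their indicators.

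*Step 2 (centres).* Define $w$ and the centres $a_c$ by
$$w=\Pi(\theta-\kappa g'')=\sum_c a_c1_{N_c}.$$

*Step 3 (shrinkage).* Put $y=\theta-\kappa g$, $y'=\theta-\kappa g'$ and
$$I_j(a)=\bigl\{x\in\mathbb R:|x-a|\le\Lambda\bigl(|y_j-a|-\kappa\epsilon(j,a)\bigr)_+\bigr\}.$$
Let $\phi_j$ be the point of $\bigcap_cI_j(a_c)$ nearest to $y'_j$. If there is no cell, or the intersection is empty, let $\phi_j=y'_j$. Return
$$\theta^+=w+(I-\Pi)\phi .$$

Step 3 moves a coordinate onto a centre when the difference between them could be due to noise. It can expand distances by the factor $\Lambda$, but the step $\theta\mapsto\theta-\kappa U(\theta)$ contracts them by slightly more. The following deterministic result makes this precise. It uses the norm
$$\|x\|_*^2=\sum_{l=1}^K|G_l|^{-1}\sum_{j\in G_l}x_j^2 .$$

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, $\theta^*$ is $\Delta$-separated, $\psi\le(1-\delta)\Delta$, and $\|\theta-\theta^*\|\le r\le\rho$. Then Step 1 yields at most $K$ cells. Suppose also that*

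*(a) $|g_j-U_j(\theta)|$ is at most $\epsilon_0$ for all $j$, and at most $\epsilon_1$ for $j\in S$;*

*(b) $\|g'-U(\theta)\|_*\le\eta^2\Delta$;*

*(c) $\|\Pi\{g''-U(\theta)\}\|\le\eta r$.*

*Then $\|\theta^+-\theta^*\|\le qr$.*

### 2.2. Implementation

Let $r_i=q^i\rho$, and let $T$ be the smallest integer with $r_T\le\Delta/8$. Round $i=0,\dots,T-1$ maps $\theta^{(i)}$ to $\theta^{(i+1)}$, with $r=r_i$. At the end we apply (2.1) with
$$\hat\theta^{\rm ini}=\theta^{(T)},\qquad \lambda=(\Delta/2)^{1+\gamma},$$
for any $\gamma>0$.

It remains to specify $g,g',g''$. Put $L=\lceil\log(2d)\rceil$ and $m=\lceil\delta n/100\rceil$. A median of means always refers to the coordinatewise median of the means of $L$ equal blocks. The batches below are disjoint.

1. Let $\hat c$ be the median of means of $u(X;\theta^{(0)})$ over $L\lceil m/L\rceil$ observations.
2. The main batch consists of the $n_0$ observations not assigned elsewhere in this list. In round $0$, $g'$ is the mean of $u(X;\theta^{(0)})$ over this batch. The coordinate $g_j$ is the same mean after each term has been clipped to $[\hat c_j-A,\hat c_j+A]$, where $A=\delta\sigma(n/L)^{1/2}/16$.
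3. At the start of round $i\ge1$, evaluate $u(X;\theta^{(i)})-u(X;\theta^{(i-1)})$ on $L\lceil m/(Li^2)\rceil$ new observations. Add the median of means to $g$, and add the ordinary mean to $g'$.
4. In every round $i$, let $g''$ be the mean of $u(X;\theta^{(i)})$ over $\lceil m/(T-i)^2\rceil$ new observations.

Items 1, 3 and 4 use at most $5m+3TL$ observations. Each observation is evaluated at no more than two parameter values. The remaining work consists of sorting, averaging and intersecting intervals. No derivative, matrix inverse or convex program is needed. The constants are chosen for ease of proof, and we make no claim about performance in small samples.

### 2.3. Illustrative example

The following example shows why the iteration is needed. Let $e_1$ be the first unit vector, write $\theta_{-1}=(\theta_2,\dots,\theta_d)^T$, and take
$$u(x;\theta)=2\theta+\|\theta_{-1}\|e_1-x,\qquad X\sim N(2\Delta e_1,\sigma^2I),\qquad \Delta=\tfrac14\sigma\sqrt{d/n}.$$
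Then $\theta^*=\Delta e_1$, and Assumption 2.1 holds with $M=3$, $\theta^{(0)}=0$ and $\rho=\Delta$. The full model estimator has $\hat\theta_{-1}=\bar X_{-1}/2$ and
$$\hat\theta_1=(\bar X_1-\|\hat\theta_{-1}\|)/2=O_p(\sigma/\sqrt n).$$

As $d\to\infty$, $\hat\theta_1$ lies strictly between the smallest and the largest of the other coordinates with probability tending to one. On this event no value of $\lambda$ gives $R=R^*$ when (2.1) is applied to $\hat\theta$. Thus the original procedure fails with two groups and a gap of order $\sigma(d/n)^{1/2}$. By Theorem 3.1, the iterated procedure succeeds here when $\log d=o(n)$. It still succeeds if $\Delta$ is lowered to $\sigma(2\log d/n)^{1/2}/(1-\delta)$.

## 3. Analyzing the method

### 3.1. Oracle property

From now on all quantities may depend on $n$, except for $M$, $\delta$ and the exponent $\beta\in(0,1]$ below.

**Assumption 3.1.**

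*(i) ${\rm var}\{u_j(X;\theta^*)\}\le\sigma^2$ for all $j$, and the variables $u_j(X;\theta^*)^2/\sigma^2$ are uniformly integrable over $j$ and $n$.*

*(ii) For $\theta\in\mathcal B$, the largest eigenvalue of ${\rm cov}\{u(X;\theta)\}$ is at most $M^2\sigma^2$.*

*(iii) For some $\zeta\in[0,M]$, all $j$ and all $\theta\in\mathcal B$,*
$${\rm var}\{u_j(X;\theta)-u_j(X;\theta^*)\}\le\zeta^2\sigma^2(\|\theta-\theta^*\|/\rho)^{2\beta}.$$

The number $\zeta$ measures how much the noise varies over $\mathcal B$. It is zero for additive noise. We also impose the growth condition
$$\log(2\rho/\Delta)\log(2d)=o(n), \tag{3.1}$$
which ensures that the batches of Section 2.2 fit into the sample.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 and condition (3.1) hold, and that $\theta^*$ is $\Delta$-separated with $\Delta\le\rho$. If*
$$\psi\le(1-\delta)\Delta\qquad\text{and}\qquad \frac{\sigma^2(K+\zeta^2\log d)}{n\Delta^2}\to0, \tag{3.2}$$
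*then the procedure of Section 2 satisfies $P(R=R^*)\to1$.*

If $K=o(\log d)$ and $\zeta\to0$, the second condition in (3.2) follows from the first.

To estimate the group values, fix any rule $\hat\alpha(R)$ for solving, exactly or approximately, the reduced equation
$$R^T\sum_{i=1}^nu(X_i;R\alpha)=0 .$$
This is equation (2.2) of [18] without the finite weights between different groups. Put $\hat\theta=R\hat\alpha(R)$. The oracle estimator is $\hat\theta^{o}=R^*\hat\alpha(R^*)$. The two agree on $\{R=R^*\}$, which gives the second half of the oracle property.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, $P(\hat\theta=\hat\theta^o)\to1$. Hence, whenever a contrast of the oracle estimator is asymptotically normal, the same contrast of $\hat\theta$ is asymptotically normal with the same variance.*

The refit uses all $n$ observations, so splitting the sample costs no efficiency. Conditions for normality, such as those in [19, Ch. 5] or [8], are needed only for the reduced equation, whose dimension is at most $K$.

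### 3.2. Sharpness and choice of tuning parameters

The next result shows that neither the constant in $\psi$ nor the order of the term involving $K$ can be improved. A *Gaussian model* means a pair $(u,P)$ that satisfies Assumption 2.1 with $M=3$, has a $\Delta$-separated $\theta^*$, and in which $u(X;\theta)-U(\theta)$ is a $N(0,\sigma^2I)$ vector not depending on $\theta$. Such models satisfy Assumption 3.1 with $\zeta=0$.

**Theorem 3.2.** *Let $\hat R$ be any estimator of $R^*$. It may use all the data, as well as $u$, $\theta^{(0)}$, $\rho$, $\sigma$ and $\Delta$.*

*(i) If $d\to\infty$, $\Delta\le\rho$ and $\Delta\le(1-\delta)\psi$, there are Gaussian models with two groups along which $P(\hat R=R^*)\to0$.*

*(ii) If $K\to\infty$, $K\le d$, $5\Delta\le\rho$ and $n\Delta^2\le\sigma^2K/128$, there are Gaussian models with at most $K$ groups along which $\limsup P(\hat R=R^*)\le1/2$. Likewise, for any estimator $\tilde\theta_1$ there are such models along which $\limsup P(|\tilde\theta_1-\theta_1^*|<\Delta/2)\le1/2$.*

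Part (i) is the known bound for normal means [4], and we include its short proof. Together with Theorem 3.1, it identifies $\Delta=\psi$ as the minimax threshold when $2\le K=o(\log d)$, $\zeta\to0$ and (3.1) holds. This is a statement about the class of models, and a particular model may be easier.

Part (ii) uses bumps on a packing, as in lower bounds for functional estimation [10, 13]. It shows that the condition on $K$ in (3.2) is necessary up to a factor that diverges arbitrarily slowly. With $K=d$ and $\Delta=\sigma\{d/(128n)\}^{1/2}$, it also shows that our assumptions alone provide no consistent estimate of a single coordinate when $d\ge n$, $\sigma=1$ and $\rho\ge5\Delta$.

The procedure uses $M$, $\sigma$ and $\rho$, but not $K$, $\zeta$ or $\beta$. The tuning parameter $\Delta$ need only be a lower bound for the true gap that satisfies (3.1) and (3.2). When $K=o(\log d)$ and $\zeta\to0$, one can take the smallest $\Delta$ with $\psi\le(1-\delta)\Delta$. Provided that this value is at most $\rho$ and satisfies (3.1), the resulting procedure is consistent for every larger gap without knowing it.

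### 3.3. Procedures with one evaluation per observation

A *single-evaluation procedure* chooses a point $\vartheta_i$, possibly at random, on the basis of the earlier responses. It then sees the response $u(X_i;\vartheta_i)$, for $i=1,\dots,n$. It has no other access to $u$ or to the data. Stochastic approximation, with or without minibatches and thresholding, is of this kind. The next result shows that such procedures cannot reach $\psi$.

**Theorem 3.3.** *Let $s\to\infty$.*

*(i) If $n\Delta^2\le\sigma^2\log s\log d/1200$, then for every single-evaluation procedure there are Gaussian models with two groups along which $P(\hat R=R^*)\to0$.*

*(ii) Suppose that Assumptions 2.1 and 3.1(ii) and condition (3.1) hold, that $\theta^*$ is $\Delta$-separated, that $K$ is bounded, and that $\rho^2\le d\Delta^2$. If $n\Delta^2/(\sigma^2\log s\log d)\to\infty$, then there is a single-evaluation procedure with $P(\hat R=R^*)\to1$.*

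For $\rho^2=d\Delta^2$, the second evaluation thus lowers the order of the required gap from $\sigma\log d/\sqrt n$ to $\sigma\sqrt{\log d/n}$. The proof of (i) reveals the parameter one block at a time, in the manner of oracle lower bounds in optimization [1, 14].

## 4. Application to specific estimating equations

### 4.1. Additive noise and dense parameters

Let $u(x;\theta)=F(\theta)-x$, where $F$ is $M$-Lipschitz and strongly monotone with constant one, and $EX=F(\theta^*)$. An example is the likelihood equation of an exponential family whose information matrix lies between $I$ and $MI$. Here $\zeta=0$, and Assumption 3.1 concerns only $X-EX$.

Suppose that the coordinates of $\theta^*$ are bounded and that $\sigma$ is of order one. We may then start from zero with $\rho$ of order $\sqrt d$. For $K=o(\log d)$ and $\log d=o(\sqrt n)$, any gap of at least
$$\frac{2\sigma}{1-\delta}\sqrt{\frac{2\log d}{n}}$$
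gives grouping consistency. All $d$ parameters may be nonzero.

### 4.2. Quantile regression

Let $X=(Y,Z)$ and $u(X;\theta)=bZ\{1(Y\le Z^T\theta)-\tau\}$, where $Z^T\theta^*$ is the conditional $\tau$-quantile of $Y$. Suppose that the conditional density of $Y-Z^T\theta^*$ is bounded, and is bounded away from zero on a fixed interval $[-t_0,t_0]$. Suppose also that $E(Z^Tv)^2$ is bounded away from zero and $E(Z^Tv)^4$ is bounded, uniformly over unit vectors $v$. Let $\rho$ be bounded.

For $v=\theta-\theta^*$, the quantity $v^TU(\theta)$ is at least a constant times $bE\{|Z^Tv|\min(|Z^Tv|,t_0)\}$. By the Paley–Zygmund inequality, this is at least $\|v\|^2$ on $\mathcal B$ for a suitable constant $b$. The upper bound on the density gives
$$\|U(\theta)\|=O(\|v\|),\qquad E\{u_j(X;\theta)-u_j(X;\theta^*)\}^2=O(\|v\|).$$
So both assumptions hold with $\sigma$ of order one, $\beta=1/2$ and $\zeta=O(\sqrt\rho)$.

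If $\|\theta^*\|$ is bounded, we may start from zero. Under (3.1), any gap with $n\Delta^2/(K+\log d)\to\infty$ then suffices, although $u$ is discontinuous and the predictors have only four moments. If an independent pilot estimate gives $\rho\to0$, at any rate, then $\zeta\to0$, and for $K=o(\log d)$ the condition $\psi\le(1-\delta)\Delta$ is enough.

A bounded radius matters in regression. Dense regression with $d\gg n$ and unbounded $\|\theta^{(0)}-\theta^*\|$ is not covered by this example.

### 4.3. Fixed dimension

Let $d$, $u$ and $P$ be fixed, as in [18]. Suppose that $u(X;\theta^*)$ is square integrable, that $u$ is Hölder continuous in mean square at $\theta^*$, and that $U$ has a nonsingular Jacobian there. Multiply $u$ by twice a consistent estimate of the inverse Jacobian, and start from a consistent estimate of $\theta^*$, both computed on a held-out part of the sample. Conditionally on that part, and with probability tending to one, our assumptions hold on a small fixed ball. Conditions (3.1) and (3.2) reduce to $\sqrt n\Delta\to\infty$. Thus a starting point that is consistent at any rate can replace the root-$n$ consistent initial estimate of [18].

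## Appendix

### Proof of Theorem 2.1

Put $z=\theta-\kappa U(\theta)$ and $e=z-\theta^*$. Assumption 2.1 gives $\|e\|^2\le(1-2\kappa+\kappa^2M^2)r^2$. Hence $\|e\|\le(1-\kappa+\kappa\delta/8)r$. Since $1\le\Lambda\le4/3$,
$$\Lambda\|e\|\le(1-\Lambda\kappa\delta/8)r\le(1-\kappa\delta/8)r. \tag{A.1}$$

*The cells.* Call $j$ stray if $|\theta_j-\theta^*_j|>\Delta/16$. The number of stray indices is at most $256r^2/\Delta^2=256\eta^2h<h$. Therefore each chosen $c$ lies within $\Delta/8$ of a coordinate that is not stray, and so within $3\Delta/16$ of a true value $\alpha_c$. Denote the group of $\alpha_c$ by $G(c)$. Different chosen numbers have different $\alpha_c$, because they are more than $\Delta/2$ apart. Hence there are at most $K$ cells.

If $j$ is not stray, then $|\theta_j-c|\le\Delta/4$ for $j\in G(c)$, and $|\theta_j-c|\ge3\Delta/4$ otherwise. So $N_c$ and $G(c)$ differ only in stray indices.

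Call a true group light if it is not one of the $G(c)$. A light group has fewer than $2h$ members. Indeed, a group of size at least $2h$ has at least $h$ members that are not stray. Their coordinates are within $\Delta/8$ of one another, so each is eligible. By maximality, each is within $\Delta/2$ of some chosen $c$. The value of the group is then within $3\Delta/4$ of $\alpha_c$, and thus equals $\alpha_c$.

*The centres.* Put $\theta^\circ=\sum_c\alpha_c1_{N_c}$ and
$$v=w-\theta^\circ=\sum_c(a_c-\alpha_c)1_{N_c}.$$
For $j\in N_c\setminus G(c)$ we have $|\theta_j-\alpha_c|\le7\Delta/16$ and $|\theta_j^*-\alpha_c|\ge\Delta$. Hence $|\theta^*_j-\alpha_c|\le2|\theta_j-\theta^*_j|$. As $|N_c|\ge h$, the Cauchy–Schwarz inequality yields
$$\|\Pi(\theta^*-\theta^\circ)\|^2=\sum_c\frac1{|N_c|}\Bigl\{\sum_{j\in N_c\setminus G(c)}(\theta^*_j-\alpha_c)\Bigr\}^2\le256\eta^2\cdot4r^2 .$$
By (c), $\|w-\Pi z\|\le\eta r$. Since $v-\Pi e=(w-\Pi z)+\Pi(\theta^*-\theta^\circ)$, we obtain
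$$\|v-\Pi e\|\le33\eta r. \tag{A.2}$$
In particular $\|v\|\le2r$, and $|a_c-\alpha_c|\le\|v\|/\sqrt h\le2\eta\Delta$.

Let $\bar\theta=\theta^*+\sum_c(a_c-\alpha_c)1_{G(c)}$. This is the true vector with each $\alpha_c$ moved to its estimated centre. The vector $\bar\theta-\theta^*-v$ vanishes outside the stray indices, and its entries are at most $4\eta\Delta$ in absolute value. Thus
$$\|\bar\theta-\theta^*-v\|\le64\eta r. \tag{A.3}$$

*The shrinkage.* Fix $j$. Two distinct values $a,a'$ among $\bar\theta_1,\dots,\bar\theta_d$ satisfy $|a-a'|\ge(1-4\eta)\Delta>\Delta/2$. So at most one of them is within $\Delta/4$ of $\theta_j^{(0)}$. Since $\epsilon_1\le\epsilon_0$ and $\eta\le\delta/16$,
$$\epsilon(j,a)+\epsilon(j,a')\le\epsilon_0+\epsilon_1\le(1-\delta/2)\Delta\le(1-\delta/4)|a-a'| .$$
The radii of $I_j(a)$ and $I_j(a')$ therefore add up to at least
$$\Lambda\{1-\kappa(1-\delta/4)\}|a-a'|=|a-a'|.$$
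So the intervals $I_j(a)$, as $a$ ranges over the values of $\bar\theta$, meet pairwise. Being intervals, they have a common point $x_j$. In particular, the intersection in Step 3 is not empty.

If $|\bar\theta_j-\theta^{(0)}_j|>\Delta/4$, then $j\in S$, because $|\bar\theta_j-\theta_j^*|\le\Delta/8$. Hence (a) gives $|y_j-z_j|\le\kappa\epsilon(j,\bar\theta_j)$ in all cases. It follows that the radius of $I_j(\bar\theta_j)$ is at most $\Lambda|z_j-\bar\theta_j|$.

If $j\in G(c)$ for some $c$, then $\phi_j\in I_j(\bar\theta_j)$, so $|\phi_j-\bar\theta_j|\le\Lambda|z_j-\bar\theta_j|$. If $j$ belongs to a light group, then $\phi_j$ lies between $y'_j$ and $x_j\in I_j(\bar\theta_j)$, so
$$|\phi_j-\bar\theta_j|\le\Lambda|z_j-\bar\theta_j|+\kappa|g'_j-U_j(\theta)| .$$
By (b), the restriction of $g'-U(\theta)$ to the light groups has Euclidean norm at most $\sqrt{2h}\,\eta^2\Delta=\sqrt2\eta r$. As $\kappa\le1/4$,
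$$\|\phi-\bar\theta\|\le\Lambda\|z-\bar\theta\|+\eta r. \tag{A.4}$$

*Conclusion.* By (A.2) and (A.3), $\|z-\bar\theta\|\le\|(I-\Pi)e\|+97\eta r$. Since $(I-\Pi)v=0$, (A.3) and (A.4) give
$$\|(I-\Pi)(\theta^+-\theta^*)\|\le\|\phi-\theta^*-v\|\le\Lambda\|(I-\Pi)e\|+195\eta r .$$
Also $\|\Pi(\theta^+-\theta^*)\|=\|w-\Pi\theta^*\|\le\|\Pi e\|+\eta r$. The two components are orthogonal, so
$$\|\theta^+-\theta^*\|\le\Lambda\|e\|+196\eta r .$$
By (A.1) and $200\eta=\kappa\delta/16$, the right-hand side is at most $qr$. ∎

### Proof of Theorem 3.1

We use two standard inequalities. The first is Bernstein's inequality [3, Theorem 2.10]. If $n_0$ independent, identically distributed variables take values in an interval of length $2A$ and have variance at most $v^2$, then with probability at least $1-2e^{-t}$ their mean is within $v(2t/n_0)^{1/2}+At/n_0$ of its expectation. The second concerns medians.

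**Lemma A.1.** *Let $Y_1,\dots,Y_L$ be independent copies of a vector $Y\in\mathbb R^d$ whose coordinates have variance at most $v^2$, and let $L\ge\log d$. For $x\ge2e$, their coordinatewise median $\hat Y$ satisfies*
$$P(\|\hat Y-EY\|_\infty>xv)\le(2e/x)^L .$$

*Proof.* If $|\hat Y_j-EY_j|>xv$, then at least $L/2$ of the copies deviate by more than $xv$ in coordinate $j$. By Chebyshev's inequality, this has probability at most $2^Lx^{-L}$. Sum over the $d\le e^L$ coordinates. ∎

Below, $C$ depends only on $M$, $\delta$ and $\beta$. By (3.2), there is a sequence $x_n\to\infty$ with
$$x_n\sigma(\sqrt K+\zeta\sqrt L)/\sqrt n=o(\Delta). \tag{A.5}$$
We have $T\le C\log(2\rho/\Delta)$, so (3.1) gives $TL=o(n)$. For large $n$ it follows that $n_0\ge(1-\delta/16)n$. Moreover $A/\sigma\to\infty$, and (3.2) gives $\sigma\sqrt{L/n}\le\Delta$ for large $n$.

*The main batch.* By Lemma A.1, $\|\hat c-U(\theta^{(0)})\|_\infty\le A/3$ with probability tending to one. Condition on such a $\hat c$, and write
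$$u_j(X;\theta^{(0)})-\hat c_j=V_1+V_2+V_3,$$
where $V_1=u_j(X;\theta^*)$, $V_2$ is the centred version of $u_j(X;\theta^{(0)})-u_j(X;\theta^*)$, and $|V_3|\le A/3$. The bias caused by clipping is at most
$$E(|V_1|-A/3)_++E(|V_2|-A/3)_+\le\frac3A\bigl[E\{V_1^21(|V_1|>A/3)\}+\zeta^2\sigma^2\bigr].$$
This is $o(\Delta)$ uniformly in $j$, by uniform integrability, $\zeta\le M$ and (A.5).

Clipping does not increase variance, so the clipped terms have variance at most $(1+\zeta)^2\sigma^2$. For a nonrandom nonempty set $J\subset\{1,\dots,d\}$, apply Bernstein's inequality with $t=\log|J|+x_n$. With probability at least $1-2e^{-x_n}$, the estimate $g$ of round $0$ satisfies
$$\max_{j\in J}|g_j-U_j(\theta^{(0)})|\le\Bigl(1+\frac\delta{16}\Bigr)\sigma\sqrt{\frac{2\log|J|}n}+\frac{\delta\Delta}{15}+o(\Delta).$$
Take $J=\{1,\dots,d\}$, and also $J=S$ if $S$ is not empty. Since $|S|\le64s$ and $\psi\le\Delta$, condition (a) of Theorem 2.1 holds in round $0$ with a margin of $\delta\Delta/10$, with probability tending to one.

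In round $0$ we also have $E\|g'-U(\theta^{(0)})\|_*^2\le CK\sigma^2/n$. Hence $\|g'-U(\theta^{(0)})\|_*\le\eta^2\Delta/2$ with probability tending to one.

*The increments.* Let $\Omega_i$ be the event that $\|\theta^{(l)}-\theta^*\|\le r_l$ for all $l\le i$. It is determined by the observations used before round $i$. Condition on these observations, and suppose that $\Omega_i$ holds.

For $i\ge1$, each coordinate of $u(X;\theta^{(i)})-u(X;\theta^{(i-1)})$ has standard deviation at most $v_i=2\zeta\sigma q^{\beta(i-1)}$. By Lemma A.1 with $x=x_ni^2$, the increment added to $g$ differs from $U(\theta^{(i)})-U(\theta^{(i-1)})$ by at most
$$x_ni^3v_i\sqrt{L/m}$$
in the maximum norm, except with probability $2e/(x_ni^2)$. By Markov's inequality, the increment added to $g'$ has error at most
$$x_ni^2v_i\sqrt{K/m}$$
in $\|\cdot\|_*$, except with probability $(x_ni)^{-2}$. By (A.5), the sums of these two error bounds over all $i\ge1$ are $o(\Delta)$. The exceptional probabilities add up to $O(1/x_n)$.

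*The cell means.* On $\Omega_i$, the projection $\Pi$ of round $i$ has rank at most $K$ and is determined by $\theta^{(i)}$. Also $r_i>q^{-(T-1-i)}\Delta/8$. By Assumption 3.1(ii) and Markov's inequality, condition (c) fails with conditional probability at most
$$\frac{KM^2\sigma^2(T-i)^2}{m\eta^2r_i^2}\le\frac{CK\sigma^2}{n\Delta^2}(T-i)^2q^{2(T-i)} .$$
The sum over $i$ tends to zero by (3.2).

*Conclusion.* Discard the exceptional events of the main batch, and for each $i$ the exceptional events of round $i$ intersected with $\Omega_i$. Their total probability tends to zero. On the remaining event, if $\Omega_i$ holds, then the increments telescope and (a), (b) and (c) hold in round $i$. Theorem 2.1 then gives $\Omega_{i+1}$. Since $\Omega_0$ holds, we obtain $\|\theta^{(T)}-\theta^*\|\le\Delta/8$.

Thus $|\theta^{(T)}_j-\theta^{(T)}_k|$ is at most $\Delta/4$ when $\theta^*_j=\theta^*_k$, and at least $3\Delta/4$ otherwise, for all $j,k\in\{0,\dots,d\}$. The rule (2.1) therefore gives $R=R^*$. ∎

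### Proof of Theorem 3.2

(i) Take $u(x;\theta)=\theta-x$, $X\sim N(\theta^*,\sigma^2I)$ and $\theta^{(0)}=0$. Let $\theta^*=\Delta1_J$, where $J$ is uniform among the sets of size
$$s'=\min(\lfloor\rho^2/\Delta^2\rfloor,\lfloor d/2\rfloor).$$
Then $s/3\le s'\le s$. The Bayes rule for recovering $J$ selects the $s'$ largest coordinates of $\bar X$. It succeeds only if $\min_{j\in J}\bar X_j\ge\max_{j\notin J}\bar X_j$.

The maximum of $N$ independent standard normal variables is $(2\log N)^{1/2}+O_p(1)$, uniformly in $N\ge1$. So success requires $\Delta\ge\psi+O_p(\sigma/\sqrt n)$. This has probability tending to zero.

(ii) Put $p=K-2$. Let $v_1,\dots,v_N$ be a maximal set of points with mutual distances at least $2\Delta$ in the centred ball of radius $4\Delta$ in $\mathbb R^p$. Comparing volumes gives $N\ge2^p$. For $\omega\in\{0,1\}^N$, define
$$f_\omega(v)=\max_i\omega_i(2\Delta-\|v-v_i\|)_+ .$$
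This function is 1-Lipschitz, and $f_\omega(v_i)=2\Delta\omega_i$.

Let $\nu=9\Delta(1,\dots,p)^T$. Split vectors into blocks of lengths $1$, $p$ and $d-p-1$, and write $\theta_{\rm mid}$ for the middle block. Take
$$u(x;\theta)=2\theta-f_\omega(\theta_{\rm mid}-\nu)e_1-x,\qquad \theta^{(0)}=(0,\nu,0).$$
Let $P_i$ be the normal law with mean $2(0,\nu+v_i,0)$ and covariance $\sigma^2I$. Under $P_i$ the root is $\theta^*=(\omega_i\Delta,\nu+v_i,0)$. It is $\Delta$-separated, has at most $K$ groups, and lies within $5\Delta$ of $\theta^{(0)}$. Assumption 2.1 holds with $M=3$. Either $R^*$ or an estimate of $\theta^*_1$ with error less than $\Delta/2$ determines $\omega_i$.

Draw $i$ uniformly, and let $\pi_1,\dots,\pi_N$ be the posterior probabilities, which do not depend on $\omega$. The largest probability of guessing $\omega_i$ correctly is
$$\frac12+\frac12E\Bigl|\sum_l(2\omega_l-1)\pi_l\Bigr| .$$
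Averaged over uniform $\omega$, the last expectation is at most $E(\sum_l\pi_l^2)^{1/2}\le(E\max_l\pi_l)^{1/2}$.

Let $P_0$ be defined as $P_i$ with $v_i$ replaced by zero, and let $\ell_l=dP_l^n/dP_0^n$. Then $E_0\ell_l^2=\exp(4n\|v_l\|^2/\sigma^2)\le e^{K/2}$. Therefore
$$E\max_l\pi_l=\frac1NE_0\max_l\ell_l\le\frac1N\Bigl(\sum_lE_0\ell_l^2\Bigr)^{1/2}\le\bigl(e^{K/2}2^{2-K}\bigr)^{1/2}\to0 .$$
So for some fixed $\omega$, every rule has average success probability at most $1/2+o(1)$ over $P_1,\dots,P_N$. ∎

### Proof of Theorem 3.3

(i) Put $H=\lfloor\log s/\log256\rfloor$, $p=\lfloor\sqrt d\rfloor$, and $b_t=16^{H-t}$ for $t=1,\dots,H$. Then $\sum_tb_t\le\sqrt s$. Choose disjoint sets of coordinates $J_1,\dots,J_H$, where $J_t$ is arranged in $b_t$ rows of length $p$. Let $\mu_t$ have one entry $\Delta$ in each row of $J_t$ and zeros elsewhere. The positions of these entries are independent and uniform. Put $\theta^*=\sum_t\mu_t$ and $\theta^{(0)}=0$, so that $\|\theta^*\|\le\rho$ for large $n$.

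Write $\theta_{J_t}$ for $\theta$ with the coordinates outside $J_t$ set to zero. Define
$$\varphi_1=1,\qquad \varphi_{t+1}(\theta)=\Bigl(1-\frac{2\|\theta_{J_t}-\mu_t\|}{\Delta\sqrt{b_t}}\Bigr)_+\quad(1\le t\le H),\qquad F(\theta)=\sum_{t=1}^H\varphi_t(\theta)\mu_t .$$
The sets $J_t$ are disjoint and $\|\mu_{t+1}\|=\Delta\sqrt{b_t}/4$ for $t<H$. Hence $F$ is $1/2$-Lipschitz. Also $F(\theta^*)=\theta^*$. So $u(x;\theta)=2\{\theta-F(\theta)\}+x$ with $X\sim N(0,\sigma^2I)$ is a Gaussian model with two groups.

Fix $\theta$. Any two values of $\mu_t$ for which $\varphi_{t+1}(\theta)>0$ are less than $\Delta\sqrt{b_t}$ apart, so they agree in more than $b_t/2$ rows. Thus, over the choice of $\mu_t$,
$$P\{\varphi_{t+1}(\theta)>0\}\le2^{b_t}p^{-b_t/2}. \tag{A.6}$$

Let $k=\lfloor\sigma^2\log p/(36\Delta^2)\rfloor$. For large $n$ we have $H\ge\log s/11$ and $\log p\ge\log d/3$. The hypothesis then gives $n<H(k+1)$.

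Extend the procedure by $k+1$ further queries, all at the vector that equals zero on its estimated zero group and $\Delta$ elsewhere. There are now $N=n+k+1<(H+1)(k+1)$ queries. Let $\nu_t$ be the index of the $(k+1)$th query with $\varphi_t>0$, or infinity if there is none. Then $\nu_1=k+1$. If $\hat R=R^*$, the added queries equal $\theta^*$, and $\nu_t\le N$ for all $t\le H+1$. Since $N<(H+1)(k+1)$, one of the events
$$E_t=\{\nu_{t+1}\le\min(\nu_t+k,N)\},\qquad t=1,\dots,H,$$
must then occur.

Fix $t$ and $\mu_1,\dots,\mu_H$, and put $\mu_{H+1}=0$. Let $Q$ be the law of the queries and responses when the terms $\varphi_t\mu_t$ and $\varphi_{t+1}\mu_{t+1}$ are deleted from $F$. This law does not depend on $\mu_t$.

Put $\tau=\min(\nu_{t+1},\nu_t+k,N)$. Whether $i<\tau$ is known before the $i$th response is seen. The event $E_t$ is determined by the responses with $i<\tau$ and by the randomization of the procedure. Among the queries with $i<\tau$, at most $2k$ have $\varphi_t>0$ and at most $k$ have $\varphi_{t+1}>0$. The squared differences between the conditional means of these responses under $P$ and $Q$ therefore add up to at most
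$$4\Delta^2(2kb_t+kb_t/16)\le9k\Delta^2b_t\le\tfrac14\sigma^2b_t\log p .$$

Let $\ell$ be the Gaussian likelihood ratio of these responses. Then $\ell^2$ is the likelihood ratio for doubled mean differences, multiplied by a factor of at most $p^{b_t/4}$. So $E_Q\ell^2\le p^{b_t/4}$, and the Cauchy–Schwarz inequality gives
$$P(E_t)^2\le p^{b_t/4}Q(E_t).$$

On $E_t$, at least $k+1$ of the $N$ queries have $\varphi_{t+1}>0$. By (A.6) and Markov's inequality, the average of $Q(E_t)$ over $\mu_t$ is at most $(H+1)2^{b_t}p^{-b_t/2}$. By Jensen's inequality, the average success probability is at most
$$\sum_{t=1}^H\bigl\{(H+1)(2p^{-1/4})^{b_t}\bigr\}^{1/2}\le H\{2(H+1)\}^{1/2}p^{-1/8}$$
for large $n$. This tends to zero because $H\le\log d$.

(ii) Replace items 1–3 of Section 2.2 as follows. In round $i$, evaluate $u(X;\theta^{(i)})$ on $L\lfloor n/(2TL)\rfloor$ new observations. Let $g$ be their median of means and $g'$ their mean. Item 4 is unchanged. For large $n$ this is a single-evaluation procedure that uses at most $n$ observations.

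Here $T\le C\log s\le C\log d$, and $\psi=o(\Delta)$. On $\Omega_i$, Lemma A.1 with $x=2e^2$ gives
$$\|g-U(\theta^{(i)})\|_\infty\le C\sigma\sqrt{TL/n}=o(\Delta),$$
except with probability $1/d$. This implies condition (a). By Markov's inequality, condition (b) fails with probability at most $CKT\sigma^2/(n\Delta^2)$. Summed over the $T$ rounds, these probabilities are at most
$$\frac Td+\frac{CKT^2\sigma^2}{n\Delta^2}\to0 .$$
Condition (c) and the final induction are handled exactly as in the proof of Theorem 3.1. ∎
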